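# AVERAGE-CASE OPTIMAL PREDICTIVE INTERFACES FOR SYMMETRIC OVERLAP LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which linear summary of an outcome distribution is worth most on average when a sufficient one is too large? We answer this question for overlap losses in which a decision selects half of $n$ items, under an isotropic prior on the outcome distribution. The Johnson layers, which determine exact sufficiency, are in general the wrong choice. Among all affine interfaces of dimension $o(n^{r+1})$, it is asymptotically optimal to report the derivatives of expected utility, up to order $r$, at one fractional decision fixed in advance. We obtain the exact limiting value for every budget $o(n^2)$. For all-or-nothing utility with outcomes of size $m$, $n$ such coordinates outperform the first $m/4$ Johnson layers by a factor exponential in $m$. For majority utility, whose second layer is inactive, a quadratic budget improves on item-wise marginals exactly when $m=3$. Finally, recovering almost all of the value requires a constant fraction of the exactly sufficient dimension.

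## 1 INTRODUCTION

An optimizer can act only on the part of a forecast that reaches it. For utilities that depend on the overlap between a decision and an outcome, Anonymous (2026) identifies the smallest affine interface that supports an optimal decision under every outcome distribution. It is the projection onto the *active Johnson layers*. Its dimension $D_L$ grows like $n^k$, where $k$ is the degree of the utility profile. That paper also measures the average utility obtained from subsets of layers under random perturbations of the uniform distribution.

An example suggests that layers are not the right units for this average. The decision splits $n$ items into halves, the outcome is a pair, and the reward is one if the pair is separated. Only the second layer is active, and item-wise marginals are worthless. Any $n$ linear measurements capture an $O(1/n)$ fraction of the variance of the decision scores. Now fix an arbitrary half $S_0$. For each item, report the probability that it is paired with a member of $S_0$, minus the probability that it is paired with a non-member. As $n$ grows, these $n$ numbers recover about 44% of the value of knowing the whole distribution. No affine interface of dimension $o(n^2)$ recovers more.

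This leads to our question: for a given loss and dimension budget, which affine interface has the largest average decision value?

**Contributions.**

- **Optimal interfaces at every polynomial scale.** The $O(n^r)$ derivatives of order at most $r$ at one *anchor* match every affine interface of dimension $o(n^{r+1})$ (Theorem 1).
- **Exact value below quadratic dimension.** We compute the limiting value–dimension curve from the utility profile (Theorem 2). Anchors can be exponentially better than layers (Corollary 1).
- **A dichotomy for majority.** A quadratic budget helps for outcomes of size three and for no larger odd size (Theorem 3).
- **Necessity on average.** Nearly full value requires $\Omega(D_L)$ coordinates (Theorem 4).

## 2 RELATED WORK

Work on decision sufficiency asks which measurements preserve optimal decisions (Bennouna et al., 2026; Ye et al., 2026). Our setting comes from Anonymous (2026), whose lower bound concerns zero worst-case regret. Zhang (2026) constructs small surrogates with a worst-case regret tolerance for the Jaccard loss. These results do not identify a best interface under a prior.

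Our objective is the classical expected value of information (Raiffa & Schlaifer, 1961). Optimal dimension reduction in linear Gaussian models usually uses quadratic or entropic criteria, which lead to eigenvalue problems (Huan et al., 2024). Chlon & Chlon (2026) find symmetry breaking when a rank budget cannot be spent efficiently on whole symmetry blocks. Our criterion is a Gaussian width, and its maximizer can break symmetry even when the budget equals the dimension of the leading eigenspace.

The utility landscape is asymptotically a mixed $p$-spin glass, with the mixture that also describes random constraint satisfaction (Jones et al., 2023). Expanding such a landscape around an interior point, in directions orthogonal to that point, comes from the generalized TAP approach (Subag, 2018; Chen et al., 2018). Message-passing algorithms use adaptively chosen gradients (El Alaoui et al., 2021), whereas our measurements are arbitrary but fixed in advance. The decoder in our opening example is a one-round threshold rule, familiar from local Max-Cut algorithms (Hirvonen et al., 2017). Our contribution is the converse over all linear measurements. Its proof applies Eldan's (2020) decomposition, in the form of El Alaoui & Montanari (2021), to the decoded decision.

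## 3 THE AVERAGE VALUE OF AN INTERFACE

Fix $m\ge1$ and a nonconstant utility $u:\{0,\dots,m\}\to\mathbb R$. Let $n\ge2m$ be even. An outcome $e$ is one of the $N=\binom nm$ subsets of $[n]$ of size $m$. A decision is a set $S$ of size $n/2$, and it earns $u(|S\cap e|)$. We identify decisions with
$$X=\Big\{x\in\{\pm1\}^n:\sum_i x_i=0\Big\}.$$
Constants $C,c>0$ depend only on $m$ and $u$, and limits are taken as $n\to\infty$.

The outcome distribution is $p=p_0+h$, where $p_0$ is uniform. The perturbation $h$ has any rotation-invariant law on $\mathbf 1^\perp\subset\mathbb R^N$ with $0<\|h\|\le1/N$. Without information, every decision has the same mean utility $\bar u$.

**Definition 1 (Value).** *The value of an affine interface $R(p)=Mp+b$ is the largest mean utility of a decoder that observes only $R(p)$, minus $\bar u$.*

Observing $R(p)$ is equivalent to observing an orthogonal projection $P_Gh$, where $\dim G$ is at most the interface dimension. Reflection symmetry gives $\mathbb E[h\mid P_Gh]=P_Gh$. Put $\mathbf u_x=N^{-1/2}(u(|S\cap e|)-\bar u)_e$. For a family of vectors $a=(a_x)_{x\in X}$ and a standard Gaussian vector $g$, write
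$$\omega(a)=n^{-1/2}\,\mathbb E\max_{x\in X}\langle a_x,g\rangle .$$
By polar decomposition, the value of $R$ equals
$$\mathcal V(R):=\omega(P_G\mathbf u)$$
times a positive factor that does not depend on $R$. We use this normalization. Let $\mathcal V_n(d)$ be the supremum of $\mathcal V(R)$ over interfaces of dimension at most $d$, and let $\mathcal V_n^*$ be the value of observing $p$.

Gaussian maximal inequalities and Jensen's inequality give, for every orthogonal projection $P$,
$$|\omega(a)-\omega(a')|\le\sqrt{2\log2}\,\max_x\|a_x-a'_x\|,\qquad \mathbb E\max_x\langle a_x,g\rangle^2\le Cn\max_x\|a_x\|^2,\qquad \omega(Pa)\le\omega(a).\tag{1}$$

### 3.1 Anchored interfaces

Write the utility as a multilinear polynomial in the signs of the outcome's items,
$$U(x_e)=\sum_{A\subseteq e}\hat u_{|A|}\prod_{i\in A}x_i .$$
Then $f_p(z)=\sum_e p(e)U(z_e)$ is the expected utility when each item $i$ is selected independently with probability $(1+z_i)/2$.

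**Definition 2 (Anchored interface).** *An anchor is a point $z\in[-1,1]^n$ with $\sum_i z_i=0$. Its interface of order $r$ is*
$$R_{z,r}(p)=\big(\partial_Af_p(z)\big)_{1\le|A|\le r},$$
*of dimension $d_r=\sum_{j=1}^r\binom nj$.*

Each coordinate is the mean of an explicit function of $e$, so squared loss elicits it. At $z=0$ the coordinates are multiples of the inclusion probabilities $\Pr_p(A\subseteq e)$.

### 3.2 A tensor model

Define
$$w_j=\binom mj\hat u_j^2,\qquad \xi(s)=\sum_{j=1}^k w_js^j,$$
where $k$ is the largest index with $w_k>0$. This is the polynomial degree of $u$. By the coefficient formula of Anonymous (2026), it is also the highest active layer, so $D_L\sim n^k/k!$.

Give $\mathsf E=\mathbb R^n$ the inner product $(x,y)=\frac1n\sum_i x_iy_i$, with norm $|\cdot|$ and orthonormal basis $\mathbf b_i=\sqrt n\,\mathbf e_i$. Decisions are unit vectors in $\mathsf E_0=\{x:\sum_i x_i=0\}$. Set
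$$\mathcal T=\bigoplus_{j=1}^k\mathsf E^{\otimes j},\qquad F(x)=\big(\sqrt{w_j}\,x^{\otimes j}\big)_j,\qquad\text{so that}\quad\langle F(x),F(x')\rangle=\xi((x,x')).$$
For a subspace $G\subseteq\mathcal T$, let $W(G)=\omega(P_GF)$. Let $G_{z,r}$ be the span of the derivatives $D^lF(z)[v,\dots,v]$ with $1\le l\le r$ and $v\in\mathsf E_0$.

**Lemma 1 (Reduction).** *Uniformly in $d$ and $z$,*
$$\Big|\mathcal V_n(d)-\sup_{\dim G\le d}W(G)\Big|\le Cn^{-1/2},\qquad \mathcal V(R_{z,r})\ge W(G_{z,r})-Cn^{-1/2}.$$

Appendix A gives the proof. For an anchor $z$, write $q=|z|^2$ and let $Q$ project onto $z^\perp$. Split the Taylor expansion as
$$F(z+y)=F(z)+T_z(y)+\rho_z(y),$$
where $T_z$ collects the terms of degrees $1,\dots,r$ in $y$.

**Lemma 2 (Expansion at an anchor).** *For $y,y'\perp z$,*
$$\langle T_z(y),T_z(y')\rangle=\zeta_q((y,y')),\qquad \zeta_q(s):=\sum_{l=1}^r\frac{\xi^{(l)}(q)}{l!}s^l.\tag{2}$$
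*For $x\in X$ and $y=x-z$,*
$$\big\|P_{G_{z,r}}(F(x)-F(z))-T_z(Qy)\big\|\le C|y-Qy|.\tag{3}$$

*Proof.* If $y\perp z$, then
$$\langle F(z+sy),F(z+tv)\rangle=\xi\big(q+t(z,v)+st(y,v)\big).$$
Taking $v=y'$ and comparing coefficients gives (2). For any $v$, the coefficient of $s^jt^l$ vanishes when $j>l$, so $\rho_z(y)\perp G_{z,r}$. Hence, for $y=x-z$, the vector $F(z+Qy)-F(z)$ projects to $T_z(Qy)$. Since $F$ is $C$-Lipschitz on the ball of radius 3, (3) follows. □

## 4 OPTIMALITY OF ANCHORED INTERFACES

Fix $1\le r\le k$ and put
$$\varepsilon=\Big(\frac d{n^{r+1}}+\frac1n\Big)^{1/(2r+6)}.$$

**Theorem 1 (One anchor suffices).** *For every $d$,*
$$\mathcal V_n(d)\le\sup_z\mathcal V(R_{z,r})+C\varepsilon .$$
*In particular, if $d_r\le d=o(n^{r+1})$, then $\mathcal V_n(d)=\sup_z\mathcal V(R_{z,r})+o(1)$.*

To extract an anchor from an arbitrary interface, we observe its decision through heavy noise and take the posterior mean. This observation reveals little about $p$. However, it spreads the Taylor remainder over so many directions that the interface captures almost none of it.

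**Lemma 3 (Localization).** *Let $G\subseteq\mathcal T$ have dimension at most $d$. There are a random decision $x$, a random vector $Y$, and a standard Gaussian $g'\in\mathcal T$ independent of $Y$ such that, with $z=\mathbb E[x\mid Y]$ and $y=x-z$,*
$$W(G)\le n^{-1/2}\,\mathbb E\langle P_GT_z(Qy),g'\rangle+C\varepsilon,\qquad \mathbb E|y-Qy|^2\le\varepsilon^2.\tag{4}$$
*Moreover, every $\mathcal T$-valued function $b$ of $(x,Y)$ satisfies*
$$n^{-1/2}\,|\mathbb E\langle b,g'\rangle|\le C\,(\mathbb E\|b\|^2)^{1/2}.\tag{5}$$

*Proof.* Let $x$ maximize $\langle P_GF(x),g\rangle$, with a fixed tie rule, and put $\tau=n\varepsilon^2$.

*The observation.* We use Theorem 1, equation (1.6), of El Alaoui & Montanari (2021), after taking traces. For any random unit vector $x$ and independent standard Gaussian $\eta$, it provides $\tau'\in[\tau,2\tau]$ such that $Y=\sqrt{\tau'}x+\eta$ satisfies
$$\mathbb E\operatorname{tr}\big[\operatorname{Cov}(x\mid Y)^2\big]\le1/\tau .$$
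The posterior mean $z$ is an anchor. Since $y-Qy$ is the component of $y$ in a direction determined by $Y$,
$$\mathbb E|y-Qy|^2\le\mathbb E\|\operatorname{Cov}(x\mid Y)\|_{\rm op}\le\tau^{-1/2}\le\varepsilon^2 .$$
The last step uses $n\varepsilon^6\ge1$.

*The remainder.* Let $x'$ be a conditionally independent copy of $x$ given $Y$. Then $\eta'=Y-\sqrt{\tau'}x'$ is also standard Gaussian, and $x-x'=(\eta'-\eta)/\sqrt{\tau'}$. Since $y=\mathbb E[x-x'\mid x,Y]$, Jensen's inequality gives
$$\mathbb E(y,v)^{2r+2}\le C\tau^{-(r+1)}\qquad\text{for every fixed }v\text{ with }|v|\le2.\tag{6}$$

Write $\rho=\rho_z(y)$, and let $(\tilde z,\tilde y,\tilde\rho)$ be an independent copy of $(z,y,\rho)$. The vector $\rho$ is a sum of boundedly many tensor products of $z$ and $y$, each containing at least $r+1$ factors $y$. Therefore
$$|\langle\rho,\tilde\rho\rangle|\le C\big(|(y,\tilde z)|+|(y,\tilde y)|\big)^{r+1}.$$
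Let $\Sigma=\mathbb E\rho\rho^\top$. Applying (6) conditionally on the copy gives $\|\Sigma\|_F^2=\mathbb E\langle\rho,\tilde\rho\rangle^2\le C\tau^{-(r+1)}$. Thus
$$\mathbb E\|P_G\rho\|^2=\operatorname{tr}(P_G\Sigma)\le\sqrt d\,\|\Sigma\|_F\le C\sqrt{d/\tau^{r+1}}\le C\varepsilon^2.\tag{7}$$

*Decoupling.* The mutual information between $g$ and $Y$ is at most that between $x$ and $Y$, which is at most $\tau'/2\le\tau$. Talagrand's (1996) inequality bounds the squared 2-Wasserstein distance to the standard Gaussian by twice the relative entropy. Apply it to the law of $g$ given $Y$. On an enlarged probability space, we obtain a standard Gaussian $g'$, independent of $Y$, with $\mathbb E\|g-g'\|^2\le2\tau$. Hence
$$W(G)\le n^{-1/2}\,\mathbb E\langle P_GF(x),g'\rangle+C\varepsilon .$$

Given $Y$, a function $b$ of $(x,Y)$ points in one of at most $2^n$ directions. Cauchy–Schwarz and the second bound in (1) therefore prove (5).

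Finally, expand $F(x)=F(z)+T_z(y)+\rho$. The first term contributes zero by independence. The last contributes at most $C\varepsilon$ by (5) and (7). By (5), replacing $T_z(y)$ with $T_z(Qy)$ costs at most $C\varepsilon$. □

*Proof of Theorem 1.* By (3) and (5), we may replace $T_z(Qy)$ in (4) with $P_{G_{z,r}}(F(x)-F(z))$ at cost $C\varepsilon$. The term $F(z)$ again contributes zero. Condition on $Y$, bound the random decision by the maximum over $X$, and remove $P_G$ using (1). This gives
$$W(G)\le\sup_zW(G_{z,r})+C\varepsilon.\tag{8}$$
Lemma 1 completes the proof. □

## 5 EXACT VALUE BELOW QUADRATIC DIMENSION

### 5.1 The value–dimension curve

Let $\gamma$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$. For $|z|<1$, define $t(z)$ by $2\Phi(t(z))-1=z$. Put $I(z)=2\varphi(t(z))$ and $I(\pm1)=0$. We use three properties.

- **(I1)** $I(z)=\inf_t\{\mathbb E|\gamma+t|-tz\}$. Thus any random sign $\sigma$ with mean $z$ has $\mathbb E\sigma\gamma\le I(z)$. Equality holds for $\sigma=\operatorname{sign}(\gamma+t(z))$.
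- **(I2)** The map $q\mapsto I(\sqrt q)$ is concave. Its derivative is $-t(\sqrt q)/(2\sqrt q)$, and $t$ is convex on $[0,1)$ with $t(0)=0$.
- **(I3)** $I(\sqrt q)^2\le\frac2\pi(1-q)^{\pi/2}$, and the two sides agree up to $O(q^2)$. This is Pólya's bound: comparing the Gaussian measures of $[-t,t]^2$ and the centered disc of equal area gives $q\le1-\exp(-2t^2/\pi)$.

Define
$$\Psi(\alpha)=\sup\Big\{\sqrt{\xi'(\mathbb EZ^2)}\;\mathbb E\big[\sqrt A\,I(Z)\big]:\ \mathbb EA\le\alpha\Big\},$$
where the supremum is over random pairs $(Z,A)\in[-1,1]\times[0,1]$.

**Theorem 2 (Exact limiting value).** *If $d/n\to\alpha\in[0,\infty]$ and $d=o(n^2)$, then $\mathcal V_n(d)\to\Psi(\alpha)$. For $\alpha\ge1$,*
$$\Psi(\alpha)=\max_{0\le q\le1}\sqrt{\xi'(q)}\;I(\sqrt q).\tag{9}$$
*This limit is attained by $R_{z,1}$ with $z=\sqrt q\,x^\circ$, for a maximizing $q$ and any $x^\circ\in X$. If $q_*$ maximizes $(1-q)\xi'(q)$ on $[0,1]$ and $\alpha\le1-q_*$, then*
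$$\Psi(\alpha)=\sqrt{\tfrac2\pi\,\alpha\,(1-q_*)\,\xi'(q_*)}.\tag{10}$$

*Proof.* The function $\Psi$ is nondecreasing and is constant on $[1,\infty]$. It satisfies $\Psi(\alpha)\le C\sqrt\alpha$, and $\Psi(\lambda\alpha)\ge\sqrt\lambda\,\Psi(\alpha)$ for $0<\lambda\le1$. It is therefore continuous.

*Upper bound.* Apply Lemma 3 with $r=1$ and condition on $Y$. The operator $B=P_G\,DF(z)\,Q$ has rank at most $d$, and (2) gives $\|B\|_{\rm op}^2\le\xi'(q)$. Thus $\|B\mathbf b_i\|^2=\xi'(q)a_i$ for some $a_i\in[0,1]$ with $\sum_i a_i\le d$. By (I1),
$$n^{-1/2}\,\mathbb E[\langle By,g'\rangle\mid Y]=\frac1n\sum_i\mathbb E\big[x_i\langle B\mathbf b_i,g'\rangle\mid Y\big]\le\frac{\sqrt{\xi'(q)}}n\sum_i\sqrt{a_i}\,I(z_i)\le\Psi(d/n).$$

*Lower bound.* Let $\alpha>0$. By approximation and symmetrization, it suffices to treat finitely valued $(Z,A)$ whose law is invariant under $Z\mapsto-Z$. We may also assume that $|Z|<1$, $A$ is positive and rational, $\mathbb EA<\alpha$, and $\xi'(\mathbb EZ^2)>0$.

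Let $L$ be a common denominator of the values of $A$. Divide the items into blocks of size $L$. Assign pairs $(z_i,a_i)$, constant on blocks, so that their empirical law tends to that of $(Z,A)$ and $\sum_i z_i=0$. The $O(1)$ leftover items receive $(0,0)$.

By the Schur–Horn theorem, each block carries an orthogonal projection with constant diagonal $a_i$. Their direct sum $P$ has rank $\sum_i a_i\le d$ for large $n$. Put $H=\operatorname{im}P\cap\mathsf E_0\cap z^\perp$ and $G=DF(z)H\subseteq G_{z,1}$.

On $H$, the map $DF(z)/\sqrt{\xi'(q)}$ is an isometry. Also $\langle F(x),DF(z)v\rangle=\xi'((x,z))\,(x,v)$. Hence, for a standard Gaussian $\eta\in\mathsf E$,
$$W(G)=n^{-1/2}\,\mathbb E\max_{x\in X}\frac{\xi'((x,z))}{\sqrt{\xi'(q)}}\,(x,P_H\eta).$$
Replacing $P_H$ with $P$ costs $O(n^{-1/2})$, because $P-P_H$ is a projection of rank at most two.

Let $\gamma_i=(P\eta,\mathbf b_i)$ and choose $x_i=\operatorname{sign}(\gamma_i+\sqrt{a_i}\,t(z_i))$, with arbitrary signs on leftover items. The blocks are independent, so in $L^2$,
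$$\frac1n\sum_i x_i\to0,\qquad (x,z)\to\mathbb EZ^2,\qquad n^{-1/2}(x,P\eta)=\frac1n\sum_i x_i\gamma_i\to\mathbb E\big[\sqrt A\,I(Z)\big].$$
Flipping $o(n)$ signs puts $x$ in $X$. By Cauchy–Schwarz, this changes the expected objective by $o(1)$. The lower bound follows.

*Special cases.* For $\alpha\ge1$, take $A=1$ and use (I2) to obtain (9). The construction with $P=\mathrm{Id}$ and $Z=\pm\sqrt q$ proves the attainment claim. For (10), Cauchy–Schwarz and (I3) give $(\mathbb E\sqrt A\,I(Z))^2\le\frac2\pi\alpha(1-\mathbb EZ^2)$. Equality holds when $(Z,A)=(\pm1,0)$ with probability $q_*$ and $(Z,A)=(0,\alpha/(1-q_*))$ otherwise. □

In the opening example, $\xi(s)=s^2/4$. Thus $\Psi(1)=2^{-1/2}\max_z zI(z)\approx0.3365/\sqrt2$. The full value tends to $P_*/\sqrt2$, where $P_*\approx0.7632$ is the Sherrington–Kirkpatrick ground-state constant (Dembo et al., 2017). The ratio is the stated 44%.

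### 5.2 Comparison with Johnson layers

Let $\Pi_r$ be the interface that retains Johnson layers $1,\dots,r$. Equivalently, it reports all inclusion probabilities of order at most $r$.

**Corollary 1 (Anchors and prefixes).**

1. *$\mathcal V(\Pi_1)\to\sqrt{2w_1/\pi}$. Marginals are therefore asymptotically optimal among interfaces of dimension $o(n^2)$ exactly when $q=0$ maximizes (9). This fails whenever $4w_2>\pi w_1$.*
2. *For every utility, $\liminf\mathcal V_n(n)/\mathcal V_n^*\ge0.41/\sqrt k$.*
3. *For all-or-nothing utility $\mathbf 1\{e\subseteq S\}$, marginals are optimal in the sense of part 1 exactly when $m\le2$. For $r\le m/4$,*
$$\limsup\frac{\mathcal V(\Pi_r)}{\mathcal V_n(n)}\le\sqrt{6m}\,\exp(-m/16).$$

*Proof.* The projection of $u(|S\cap e|)$ onto layers $0,\dots,r$ is invariant under the stabilizer of $S$. The invariant functions in these layers are the polynomials of degree at most $r$ in $|S\cap e|$. The projection is thus a least-squares polynomial fit under a hypergeometric law, which converges to $\mathrm{Bin}(m,1/2)$. Its variance tends to $w_1+\dots+w_r$, so (1) gives
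$$\limsup\mathcal V(\Pi_r)^2\le2\log2\,(w_1+\dots+w_r).\tag{11}$$

For $r=1$, the projected vectors have Gram matrix $(w_1+o(1))(x,x')$. Also $n^{-1/2}\mathbb E\max_x(x,\eta)\to\sqrt{2/\pi}$. This proves the limit in part 1. By (I3),
$$\tfrac\pi2\,\xi'(q)I(\sqrt q)^2=w_1+\big(2w_2-\tfrac\pi2w_1\big)q+O(q^2),$$
which proves the rest of part 1.

Taking $Z\in\{0,\pm1\}$ shows that $\xi'(q)\le\frac\pi2\Psi(1)^2(1-q)^{-2}$. Integrate from $0$ to $k/(k+1)$ and use $\xi(k/(k+1))\ge\xi(1)/\mathrm e$. This gives
$$\Psi(1)^2\ge\frac{2\xi(1)}{\pi\mathrm ek}.\tag{12}$$
Part 2 follows from (11) with $r=m$, since $\pi\mathrm e\log2<5.92$.

For all-or-nothing utility, $w_j=4^{-m}\binom mj$. The condition $4w_2>\pi w_1$ holds for $m\ge3$. For $m\le2$, we have $\xi'(q)\le w_1(1+q)$, so (I3) places the maximum at zero. Finally, Hoeffding's inequality gives $\sum_{j\le m/4}w_j\le\exp(-m/8)\,\xi(1)$. Combine this with (11) and (12). □

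For all-or-nothing utility, the spectral coefficients decrease with the layer index (Anonymous, 2026, Appendix B). The prefixes are therefore the principal subspaces, and they minimize mean squared score error. Part 3 shows that this criterion can select a far larger interface with exponentially less decision value.

## 6 LARGER BUDGETS

### 6.1 An upper bound at every order

**Proposition 1.** *If $d=o(n^{r+1})$, then*
$$\limsup\mathcal V_n(d)\le\max_{0\le q\le1}\sqrt{\chi_r(q)}\;I(\sqrt q),\qquad \chi_r(q)=\sum_{l=0}^{r-1}\frac{\xi^{(l+1)}(q)}{l!}(1-q)^l.$$

Appendix B proves this by Gaussian comparison. For $r=1$, the bound equals (9).

### 6.2 Majority thresholds

For odd $m$, majority utility $\mathbf 1\{|S\cap e|>m/2\}$ has no active even layer (Anonymous, 2026). Its third layer has dimension of order $n^3$, so counting layers suggests that a quadratic budget buys nothing. There is exactly one exception.

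**Theorem 3 (Majority dichotomy).** *Consider majority utility.*

1. *For odd $m\ge5$, $\mathcal V_n(d)\to\sqrt{2w_1/\pi}$ whenever $n\le d=o(n^3)$.*
2. *For $m=3$, the same limit holds when $n\le d=o(n^2)$, but $\liminf\mathcal V_n(d_2)>\sqrt{2w_1/\pi}$.*

*Proof.* Write $m=2s+1$. The Fourier coefficients of majority vanish in positive even degrees and satisfy $|\hat u_{2i+1}/\hat u_1|=\binom si/\binom{2s}{2i}$ (O'Donnell, 2014, Section 5.3). Hence
$$\xi'(q)=w_1\sum_{i=0}^s\beta_iq^{2i},\qquad \beta_i=\binom si^2\Big/\binom{2s}{2i}\le1,\qquad \beta_1=\frac s{2s-1}.$$

For $m\ge5$, we have $\beta_1\le2/3$. Bounding the later coefficients by one gives
$$\frac{\chi_2(q)}{w_1}\le1+\frac43q+\frac{q^4}{1-q^2}+\frac{4q^3}{(1-q)(1+q)^2}\le1+\frac43q+\frac{q^2+q^4}{1-q}\le(1-q)^{-3/2}.$$
The last step compares the power-series coefficients $1,\frac43,1,1,2,2,\dots$ with the increasing sequence $1,\frac32,\frac{15}8,\frac{35}{16},\dots$. Since $\pi>3$, (I3) and Proposition 1 give the upper bound. Marginals attain it.

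For $m=3$, we have $\xi'(q)=w_1(1+q^2)\le w_1/(1-q)$, so $q=0$ maximizes (9). On the other hand, $\chi_2(q)=w_1(1+2q-q^2)$, and
$$\sqrt{\chi_2(q)}\,I(\sqrt q)=\sqrt{2w_1/\pi}\,\big(1+(1-\tfrac\pi4)q+O(q^2)\big).$$
Appendix C constructs a decoder for $R_{z,2}$ that attains this quantity up to $O(q^{5/4}\sqrt{\log(1/q)})$. Since $\pi<4$, a small fixed $q$ gives a strict improvement. □

The additional coordinates measure part of the third layer, contracted against the anchor.

### 6.3 Necessity on average

**Theorem 4 (Nearly full value needs full order).** *There is $c>0$ such that, for all large $n$, $d\le cD_L$ implies $\mathcal V_n(d)\le(1-c)\mathcal V_n^*$.*

Appendix D gives the proof. An interface of order $k-1$ leaves the gradient at its own decision uncertain, so linearly many profitable swaps remain.

## 7 DISCUSSION AND IMPLICATIONS

Exact sufficiency and average value lead to different designs. The first retains whole symmetry components. The second commits in advance to a region of the decision space and measures how utility varies there. The prior need not favor that region: every $x^\circ$ in Theorem 2 works equally well. Between dimensions $d_r$ and $o(n^{r+1})$, further coordinates add no value to leading order.

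**Limitations.** We assume balanced decisions, fixed $m$, an isotropic prior, and nonadaptive affine measurements. The prior is concentrated near the uniform distribution, so the results concern fractions of a small absolute gain. For $2\le r<k$, we identify an optimal family of interfaces and bound its value, but we do not determine the best anchor or the exact limit in general. Decoding at these orders need not be efficient.

## A REDUCTION TO THE TENSOR MODEL

**Changing the ambient space.** Suppose that a family $a$ lies in a subspace $E$. For any subspace $G$, put $G'=P_EG$. Each vector $a_x-P_{G'}a_x$ lies in $E$ and is orthogonal to $G'$, hence to $G$. So $P_Ga=P_GP_{G'}a$, and (1) gives
$$\omega(P_Ga)\le\omega(P_{G'}a).\tag{A.1}$$
Thus the best width over subspaces of dimension at most $d$ does not depend on the ambient space.

**A common embedding.** Give $[n]^m$ the uniform probability measure. For $z\in\mathsf E_0$, the functions $U(z_{i_1},\dots,z_{i_m})-\hat u_0$ have inner products $\xi((z,z'))$. Sending $F(z)$ to this function therefore defines a linear isometry $\iota$ from $\operatorname{span}F(\mathsf E_0)$ into $L^2([n]^m)$. This span contains $G_{z,r}$.

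Let $\vartheta=1-O(1/n)$ be the probability that a tuple has distinct entries. For $a\in\mathbb R^N$, let $\jmath a$ equal $\sqrt{N/\vartheta}\;a(\{i_1,\dots,i_m\})$ on distinct tuples and zero elsewhere. This is also an isometry. Since $\bar u=\hat u_0+O(1/n)$,
$$\max_x\|\jmath\mathbf u_x-\iota F(x)\|\le Cn^{-1/2}.$$
Together with (1) and (A.1), this proves the first claim of Lemma 1.

For the second claim, apply (A.1) with $G=\iota G_{z,r}$ and $E=\jmath(\mathbf 1^\perp)$. The projected space corresponds to the span of the centered functions
$$e\mapsto\frac{d^l}{dt^l}U((z+tv)_e)\Big|_{t=0},\qquad 1\le l\le r,\quad v\in\mathsf E_0.$$
Their inner products with $h$ are directional derivatives of $f_p-f_{p_0}$ at $z$. Since $f_p$ is multilinear, $R_{z,r}(p)$ determines them. □

## B THE UPPER BOUND AT EVERY ORDER

Apply Lemma 3, so that $\varepsilon\to0$. For each decision $x$, put $y=x-z$. Let $\bar y$ be $Qx$ rescaled to length $\sqrt{1-q}$, with an arbitrary direction in $z^\perp$ if $Qx=0$. Since $Qx=Qy$,
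$$|\bar y-Qy|^2\le\big|1-q-|Qx|^2\big|=\big||x-Qx|^2-|z|^2\big|\le2|y-Qy|.$$
Thus the random decision satisfies $\mathbb E|\bar y-y|^2\le C\varepsilon$. By (5), replacing $T_z(Qy)$ with $T_z(\bar y)$ in (4) costs $o(1)$.

Condition on $Y$ and put $\chi=\chi_r(q)=\zeta_q'(1-q)$. The coefficients of $\zeta_q$ are nonnegative, so (2) gives
$$\|P_GT_z(\bar y)-P_GT_z(\bar y')\|^2\le2\zeta_q(1-q)-2\zeta_q((\bar y,\bar y'))\le\chi\,|\bar y-\bar y'|^2 .$$
For arbitrary reals $t_i$, introduce the offsets
$$\mu_x=\frac{\sqrt\chi}n\sum_i t_iy_i-\varepsilon^{-1/2}|\bar y-y|^2 .$$
At the random decision, the first term has conditional mean zero.

The Sudakov–Fernique inequality states that, of two Gaussian vectors with equal mean vectors, the one with larger increment variances has the larger expected maximum (Chatterjee, 2005). Therefore
$$\begin{aligned}
\mathbb E\big[n^{-1/2}\langle P_GT_z(\bar y),g'\rangle-\varepsilon^{-1/2}|\bar y-y|^2\,\big|\,Y\big]
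&\le\mathbb E_\eta\max_x\big\{\sqrt{\chi/n}\,(\bar y,\eta)+\mu_x\big\}\\
&\le\frac{\sqrt\chi}n\sum_i\big(\mathbb E|\gamma+t_i|-t_iz_i\big)+\frac{\chi\sqrt\varepsilon}4 .
\end{aligned}$$
The second line uses
$$\sqrt{\chi/n}\,(\bar y-y,\eta)-\varepsilon^{-1/2}|\bar y-y|^2\le\frac{\chi\sqrt\varepsilon\,|\eta|^2}{4n}$$
and then maximizes over all sign vectors.

Take the infimum over the $t_i$. By (I1) and (I2), the first term becomes at most $\sqrt{\chi_r(q)}\,I(\sqrt q)$. Averaging over $Y$ proves Proposition 1, since the penalty has mean $O(\sqrt\varepsilon)$. □

## C THE SECOND-ORDER DECODER FOR MAJORITY OF THREE

Fix a small $q>0$ and let $z=\sqrt q\,x^\circ$ with $x^\circ\in X$. Put
$$a=\xi'(q),\qquad b=\xi''(q)/2=w_1q,\qquad \sigma^2=2b(1-q),\qquad \chi=a+\sigma^2=\chi_2(q).$$
Let $\eta$ and $\Xi$ be a vector and a matrix with independent standard normal entries in the basis $(\mathbf b_i)$. Define
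$$\mathcal H(y)=\sqrt a\,(y,\eta)+\sqrt b\,(y,\Xi y).$$
On $z^\perp$, this process has covariance (2) with $r=2$. For any fixed $\delta>0$ and large $n$, (1) and (3) give
$$W(G_{z,2})\ge n^{-1/2}\,\mathbb E\max\big\{\mathcal H(y):\ z+y\in X,\ |y-Qy|\le\delta\big\}-C\delta.\tag{C.1}$$

**Construction.** Write $\eta_i=(\eta,\mathbf b_i)$ and $t_i=t(z_i)$. Start from $x_i^0=\operatorname{sign}(\eta_i+t_i)$ and put $y^0=x^0-z$. Then $|y^0|^2\to1-q$ in probability.

Given $\eta$, the vector $\theta=\sqrt b\,(\Xi+\Xi^\top)y^0$ is centered Gaussian with covariance $2b(|y^0|^2\,\mathrm{Id}+y^0\otimes y^0)$. We can therefore couple it with a standard Gaussian $\eta'$, independent of $\eta$, so that $\mathbb E|\theta-\sigma\eta'|^2=o(n)$. With $\eta'_i=(\eta',\mathbf b_i)$, set
$$x_i=\operatorname{sign}\Big(\frac{\sqrt a\,\eta_i+\sigma\eta_i'}{\sqrt\chi}+t_i\Big),\qquad y=x-z,\qquad \Delta=x-x^0 .$$

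**Value.** Expanding the quadratic term gives
$$\mathcal H(y)=(y,\sqrt a\,\eta+\theta)-\sqrt b\,(y^0,\Xi y^0)+\sqrt b\,(\Delta,\Xi\Delta).$$
By (I1), the first term has mean $\sqrt n\,(\sqrt\chi\,I(\sqrt q)+o(1))$. The second has mean zero, since $y^0$ is independent of $\Xi$.

For the third term, $\Delta_i\ne0$ requires $\eta_i$ to lie between $-t_i$ and $-(\sqrt\chi\,t_i+\sigma\eta_i')/\sqrt a$. These events are independent and have probability $O(\sqrt q)$. With probability tending to one, $\Delta\in\{0,\pm2\}^n$ thus has at most $\beta n$ nonzero entries, where $\beta=C\sqrt q$.

There are at most $\exp(n\beta\log(2\mathrm e/\beta))$ such vectors. For each fixed one, $(\Delta,\Xi\Delta)$ is centered Gaussian with standard deviation at most $4\beta$. The Gaussian maximal inequality gives
$$n^{-1/2}\sqrt b\;\mathbb E|(\Delta,\Xi\Delta)|\le Cq^{5/4}\sqrt{\log(1/q)}+o(1).$$
Here and below, events of vanishing probability contribute $o(1)$, because $\mathbb E(|\eta|^2+\|\Xi\|_{\rm op}^2)\le Cn$.

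Finally, the $x_i$ are independent with means $z_i$. Balancing $x$ changes $o(n)$ signs and changes $\mathbb E\mathcal H(y)$ by $o(\sqrt n)$. The resulting vector satisfies the constraint in (C.1) with probability tending to one. Letting $n\to\infty$ and then $\delta\to0$ gives
$$\liminf W(G_{z,2})\ge\sqrt{\chi_2(q)}\,I(\sqrt q)-Cq^{5/4}\sqrt{\log(1/q)}.$$
Lemma 1 transfers this bound to $R_{z,2}$. □

## D NECESSITY ON AVERAGE

For $k=1$, Theorem 4 follows from (10) with $q_*=0$. Let $k\ge2$ and $G=G_{z,k-1}$. We show that, uniformly in $z$ and for large $n$,
$$W(\mathcal T)\ge W(G)+c.\tag{D.1}$$
Theorem 4 then follows from (8) and Lemma 1, since $D_L\le n^k$ and $\mathcal V_n^*\le C$. Theorem 2 gives $\liminf W(\mathcal T)\ge\Psi(1)>0$, so we may assume $W(G)\ge\Psi(1)/2$.

Put $\mathcal H(x)=\langle F(x),g\rangle$. Let $\Lambda$ be the supremum of $|\nabla\mathcal H|$ and $\|\nabla^2\mathcal H\|_{\rm op}$ over the unit ball. A standard Gaussian tensor of fixed order has injective norm $O(\sqrt n)$, with a Gaussian upper tail (Tomioka & Suzuki, 2014). Hence there is $C_1$ with
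$$\mathbb E\Lambda^2\le C_1^2n,\qquad \Pr(\Lambda>C_1\sqrt n)\to0.$$
Let $x$ maximize $\langle P_GF(x),g\rangle$. It is a function of $P_Gg$, so $\mathbb E\mathcal H(x)=\sqrt n\,W(G)$.

**The decision is not parallel to the anchor.** If $z\ne0$, then $x$ lies within $\sqrt2\,|Qx|$ of one of the two fixed points $\pm z/|z|$. Thus
$$\sqrt n\,W(G)\le C+C\sqrt{n\,\mathbb E|Qx|^2}.$$
It follows that $\Pr(|Qx|^2\ge c_1)\ge c_1$ for a constant $c_1>0$. For $z=0$, this is immediate.

**Many swaps have a large slope.** Pair the selected items with the unselected items by a fixed rule. The $l$-th swap moves $x$ by $\sqrt{8/n}\,v_l$, where $v_1,\dots,v_{n/2}$ are orthonormal. Given $P_Gg$, the slope $\gamma_l=\langle DF(x)v_l,g\rangle$ is Gaussian with some mean $\mu_l$.

The space $(z^\perp)^{\otimes k}$ is orthogonal to $G$, since every degree-$k$ term in a generator of $G$ contains a factor $z$. The conditional variance of $\gamma_l$ is therefore at least
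$$w_k\big\|Q^{\otimes k}\,D(x^{\otimes k})v_l\big\|^2\ge w_k|Qx|^{2k-2}|Qv_l|^2 .$$
By Bessel's inequality, $|Qv_l|^2\ge1/2$ for all but at most one $l$. Also $\mathbb E\sum_l\mu_l^2\le\mathbb E\sum_l\gamma_l^2\le C_1^2n$.

Choose $l$ uniformly. By Markov's inequality, with probability at least $c_1/2$ the conditional variance is at least $c$ and $|\mu_l|\le C$. For $M=\sqrt2\,C_1+1$, the count $s=\#\{l:\gamma_l>M\}$ consequently satisfies $\mathbb Es\ge c_2n$ for a constant $c_2>0$.

**Improvement.** Perform these $s$ swaps. On the event $\Lambda\le C_1\sqrt n$, Taylor's theorem shows that $\mathcal H$ increases by at least
$$sM\sqrt{8/n}-\frac{4s\Lambda}n\ge\frac s{\sqrt n}.$$
On the complementary event, keep $x$. Hence $W(\mathcal T)-W(G)\ge c_2-o(1)$, which proves (D.1). □
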